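# Flexible $k$-DPPs: continuous non-identifiability via valuations of principal minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which positive definite kernels can be deformed continuously, other than by scaling, without changing their fixed-size determinantal point process ($k$-DPP). We make no genericity assumption. For $N\ge 2000$ items and $11\le k\le N-11$, every off-diagonal submatrix of such a kernel has rank at most $10$. For $17\le k\le N-17$, after conditioning on a bounded number of items, the kernel belongs to one of three explicit families, each diagonal plus rank at most two. Every member of these families admits a deformation. The proof follows a deformation to its complex poles and shows that all poles have the same normal form outside at most eight items.

## 1 Introduction

A $k$-DPP [1] selects a set $A$ of $k$ items with probability proportional to the principal minor $\det L_A$. The full DPP determines a symmetric kernel $L$ up to sign similarity [2], and the null space of its Fisher information is known [3]. Nonsymmetric kernels are treated in [4, 5]. These results use principal minors of several sizes, whereas a $k$-DPP reveals only one size.

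Hino and Yano [6] showed that conditioning on the cardinality can create continuous non-identifiability beyond the scale. They found additional null directions of the score when $\binom Nk<N(N+1)/2$. They also observed that all equicorrelation kernels give the uniform $k$-DPP. For large $N$, their dimension count applies only when $k$ or $N-k$ is at most two, but their example exists for every $k$. This leaves open which kernels behave like that example. A result about generic kernels cannot decide this, since it may exclude all sparse, stationary or otherwise structured kernels.

This paper makes two contributions.

1. *A rank criterion valid for every kernel.* In the range stated in the abstract, one nonsingular $11\times 11$ off-diagonal submatrix excludes continuous non-identifiability (Theorem 1).
2. *Classification of the deformations.* We exhibit three families of deformable kernels (Proposition 1). Up to a number of items independent of $N$ and $k$, there are no others (Theorem 2).

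The use of valuations to study deformations comes from the bellows theorem [7]. The closest precedent is Gaifullin's study of simplices with prescribed areas of two-faces [8]; see also [9]. Valuations of principal minors are studied in [10], and the vanishing of all principal minors of one size in [11, 12].

## 2 Flexible kernels of $k$-DPPs

Let $\mathcal Y=\{1,\dots,N\}$, and let $\mathcal X_k$ be the family of its $k$-subsets. A *kernel* is a real symmetric positive definite matrix. We write $L_{I,J}$ for a submatrix, $L_A=L_{A,A}$, and $L/B$ for the Schur complement of $L_B$. The identity matrix is $\mathrm{Id}$ and the all-one vector is $\mathbf 1$.

The kernels with the same $k$-DPP as $L$ are the positive multiples of the elements of
$$\mathcal F_k(L)=\{M\succ0:\det M_A=\det L_A\text{ for all }A\in\mathcal X_k\}.$$
We call $L$ *rigid* if it is isolated in $\mathcal F_k(L)$, and *flexible* otherwise. Its *off-diagonal rank* is
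$$\operatorname{odr}(L)=\max\{\operatorname{rank}L_{I,J}:I\cap J=\emptyset\}.$$
Jacobi's identity $\det (L^{-1})_{\mathcal Y\setminus A}=\det L_A/\det L$ shows that $L$ is flexible for $k$ exactly when $L^{-1}$ is flexible for $N-k$. Block inversion gives $\operatorname{odr}(L^{-1})=\operatorname{odr}(L)$.

A kernel is *$k$-exceptional* if it equals $\Delta(\mathrm{Id}+Y)\Delta$, where $\Delta$ is real, diagonal and invertible, and one of the following holds.

- **(I)** $\operatorname{rank}Y\le1$.
- **(II)** The items split into two classes, and $Y_{ij}$ depends only on the classes of $i$ and $j$, including when $i=j$.
- **(III)** $\operatorname{rank}(Y+\mathbf 1\mathbf 1^\top/k)\le1$.

The equicorrelation kernels of [6] belong to all three families.

**Proposition 1 (Three flexible families).** *For $N\ge5$ and $1\le k\le N-1$, every $k$-exceptional kernel is flexible.*

*Proof.* We may take $\Delta=\mathrm{Id}$. For $c$ on one side of $1$, we construct $Y(c)\to Y$ of rank at most two with
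$$\det(\mathrm{Id}+Y(c))_A=c\det L_A\qquad(A\in\mathcal X_k).$$
Then $c^{-1/k}(\mathrm{Id}+Y(c))$ lies in $\mathcal F_k(L)$ for $c$ near $1$. It differs from $L$, because its eigenvalue of multiplicity at least $N-2$ is $c^{-1/k}$.

In case (I), write $Y=\sigma ww^\top$ with $\sigma=\pm1$. Then $\det L_A=1+\sigma\sum_{i\in A}w_i^2$. For $\sigma(c-1)>0$, take
$$w_i(c)^2=cw_i^2+\sigma(c-1)/k.\tag{1}$$

In case (II), let $\omega_{11},\omega_{22},\omega_{12}$ be the values of $Y$. If $A$ has $j_1$ and $j_2$ items in the two classes, then
$$\det L_A=\alpha_1j_1+\alpha_2j_2+\alpha_3j_1j_2,$$
where $\alpha_a=\omega_{aa}+1/k$ for $a=1,2$, and $\alpha_3=\omega_{11}\omega_{22}-\omega_{12}^2$. Take
$$\omega_{aa}(c)=c\alpha_a-1/k,\qquad \omega_{12}(c)^2=\omega_{11}(c)\omega_{22}(c)-c\alpha_3.$$
The last expression has degree at most two in $c$, is nonnegative at $1$, and is positive at $0$. It is therefore nonnegative on at least one side of $1$.

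In case (III), write $L=\mathrm{Id}-\mathbf 1\mathbf 1^\top/k+Z$. Then $\det L_A=\mathbf 1^\top Z_A\mathbf 1/k$, and we replace $Z$ by $cZ$. ∎

### 2.1 The poles of a deformation

Let $L$ be flexible, and put $p_A=\det L_A$ for $A\in\mathcal X_k$. By the Nash curve selection lemma [13, Proposition 8.1.13], there is an analytic semialgebraic arc $L(t)$ with $L(0)=L$ and $L(t)\in\mathcal F_k(L)\setminus\{L\}$ for small $t>0$.

The entries of the arc generate a field $F_{\mathbb R}$ over $\mathbb R$ and a field $F$ over $\mathbb C$. The latter is the function field of a compact Riemann surface. We write $\mathbf L$ for the arc viewed as a matrix over $F$. All its principal minors are nonzero, and $\det\mathbf L_A=p_A$ for $A\in\mathcal X_k$.

Call a point of the surface a *pole* if some $k\times k$ minor of $\mathbf L$ has a pole there. At least one pole exists. Otherwise $\bigwedge^k\mathbf L$ would be constant, and so would $\mathbf L$, since $\bigwedge^k$ has finite kernel on $GL_N$ for $1\le k<N$.

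Expansion at a pole embeds $F$ in the field of complex Puiseux series. We use its non-archimedean absolute value $|\cdot|$, for which nonzero constants have absolute value $1$. An element is *integral* if $|x|\le1$ and a *unit* if $|x|=1$. The *residue* of an integral element is its constant term. The symbol $O(h)$ denotes a scalar or matrix whose entries have absolute value at most $h$.

The principal pivot of a symmetric matrix $M$ at $S$, with $O=\mathcal Y\setminus S$, is
$$G=\begin{pmatrix}-M_S^{-1}&M_S^{-1}M_{S,O}\\ M_{O,S}M_S^{-1}&M/S\end{pmatrix}.$$
We use the standard identities
$$\det G_T=(-1)^{|T\cap S|}\frac{\det M_{S\triangle T}}{\det M_S},\qquad \det G_{I',J'}=\pm\frac{\det M_{I,J}}{\det M_S},\tag{2}$$
where $I'=(I\setminus S)\cup(S\setminus J)$ and $J'=(J\setminus S)\cup(S\setminus I)$. They follow by exchanging columns $s$ and $N+s$ of $(\mathrm{Id}\ \ M)$ for $s\in S$ and row reducing. Note that $I'\setminus J'=I\setminus J$.

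Fix a pole. Consider the upper convex hull of the points $(|T|,\log|\det\mathbf L_T|)$. An edge of this hull over $k$ gives a scalar $\lambda$ such that $|\det(\lambda\mathbf L)_T|$ is maximized both at a set of size at most $k$ and at a set of size at least $k$. Call the sets attaining this maximum *dominant*.

**Lemma 1.** *The pivot of $\lambda\mathbf L$ at any dominant set is integral. No $k$-set is dominant, and some $(k-1)$-set is dominant.*

*Proof.* By (2), the principal minors of such a pivot are integral. Those of sizes one and two show that its entries are integral. If a $k$-set were dominant, (2) would make all $k\times k$ minors of $\mathbf L$ integral, contrary to the definition of a pole.

Choose dominant sets with $|S|<k<|U|$ and $|S\triangle U|$ minimal, and let $G$ be the pivot at $S$. The residue of $G_{S\triangle U}$ is nonsingular. It therefore has a nonzero principal minor on a set $T$ of size one or two. Then $S\triangle T$ is dominant, and minimality forces $T=S\triangle U$. Hence $|S|=k-1$. ∎

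Fix a dominant $(k-1)$-set $S$, and let $G$ be the pivot of $\lambda\mathbf L$ at $S$. A *test set of order $j$* consists of $j$ elements of $S$ and $j+1$ elements of $O$. Put $e=\lambda^k/\det(\lambda\mathbf L)_S$ and $\epsilon=|e|<1$. Every test set satisfies
$$\det G_T=(-1)^{|T\cap S|}e\,p_{S\triangle T},\qquad |\det G_T|=\epsilon.\tag{3}$$

Let $\sigma_x=1$ on $S$ and $\sigma_x=-1$ on $O$. We say that $G$ has *normal form on $W$* if there are units $\mu_x$ such that
$$\bigl(G_{xy}/(\mu_x\mu_y)\bigr)_{x,y\in W}=\mathbf 1\mathbf 1^\top+\operatorname{diag}(\sigma)+O(\epsilon).\tag{4}$$
Up to sign, the constant matrix in (4) is a pivot of $\mathrm{Id}-\mathbf 1\mathbf 1^\top/k$. Its principal minor on $T$ is $\pm(k-|S\triangle T|)$. Thus (4) implies
$$S\triangle T\text{ is dominant whenever }T\subseteq W\text{ and }|S\triangle T|\ne k.\tag{5}$$

**Proposition 2 (Normal form at a pole).** *Let $N\ge2000$ and $11\le k\le N/2$. At every pole, $G$ has normal form on a set that omits at most four elements of $S$ and at most four elements of $O$.*

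This is the main technical step. It is proved in Appendix A.

## 3 Identifiability without genericity

We first apply Proposition 2 at all poles simultaneously.

**Theorem 1 (Rank criterion).** *Let $N\ge2000$ and $11\le k\le N-11$. Every kernel with $\operatorname{odr}(L)\ge11$ is rigid. In particular, up to scale, each $k$-DPP has only finitely many kernels of off-diagonal rank at least $11$.*

*Proof.* By inversion, assume $k\le N/2$. Suppose that $L$ is flexible, and take $A,A'\in\mathcal X_k$ with $|A\setminus A'|=11$.

Fix a pole. Let $W$ be the set in Proposition 2 and $X=\mathcal Y\setminus W$, so that $|X|\le8$. Deleting the error term of (4) from the block $G_W$ gives an integral matrix $G^0=G+O(\epsilon)$. Let $I',J'$ correspond to $A,A'$ in (2).

Consider the rows of $G^0_{I',J'}$ indexed by $(I'\setminus J')\cap W$. There are $11-|X\cap(I'\setminus J')|$ of them. They are proportional on the columns in $W$, so their rank is at most $1+|X\cap J'|$. Hence $G^0_{I',J'}$ has corank at least $10-|X|\ge2$.

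It follows that $|\det G_{I',J'}|\le\epsilon^2$, and (2) gives
$$|\det\mathbf L_{A,A'}|\le\epsilon<1.$$
Thus $\det\mathbf L_{A,A'}$ vanishes at every pole of the deformation. By definition it is regular at every other point. It is therefore constant, and the constant is zero because a pole exists.

At $t=0$ we obtain $\det L_{A,A'}=0$. By (2), applied at $A$, all $11\times11$ minors of $L_A^{-1}L_{A,\mathcal Y\setminus A}$ vanish. So $\operatorname{rank}L_{A,\mathcal Y\setminus A}\le10$ for every $A\in\mathcal X_k$. Every $11\times11$ off-diagonal submatrix lies in such a block, which proves $\operatorname{odr}(L)\le10$.

The last assertion holds because a semialgebraic set has finitely many isolated points. ∎

We now identify the flexible kernels. If a $k$-DPP sample is conditioned to meet $\mathcal Y\setminus W$ exactly in $B$, its remaining items form a $(k-|B|)$-DPP with kernel $(L/B)_W$.

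**Theorem 2 (Classification up to boundedly many items).** *Let $N\ge2000$ and $17\le k\le N-17$, and let $L$ be flexible. There are sets $W\subseteq\mathcal Y$ and $B\subseteq\mathcal Y\setminus W$ such that, with $k'=k-|B|$,*
$$|W|\ge N-622,\qquad 13\le k'\le|W|-13,$$
*and the conditional kernel $(L/B)_W$ is $k'$-exceptional.*

*Proof.* Assume first that $k\le N/2$. Fix a pole and a set $W$ as in Proposition 2. Put $B=S\setminus W$ and $\mathbf M=(\mathbf L/B)_W$, so that $k'\ge13$. We keep $B$ fixed and shrink $W$ several times. It will always omit at most $622$ items, so $|W|-k'\ge378$.

Below, $A$ ranges over the $k'$-subsets of $W$. A function of $A$ has *degree at most $r$* if it is a polynomial of degree at most $r$ in the indicators $1_{i\in A}$.

*Step 1: the law is a product times a quadratic.* Write the right side of (4) as $E+H$, with $H=O(\epsilon)$. For the test set $T=S\triangle(B\cup A)$, we have $\det E_T=0$ and $\operatorname{adj}E_T=(-1)^{|T\cap S|}\sigma_T\sigma_T^\top$. By (3),
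$$p_{B\cup A}=\prod_{x\in T}\mu_x^2\Bigl(\sum_{x,y\in T}\sigma_x\sigma_yH_{xy}/e+O(\epsilon)\Bigr).$$
Taking residues gives
$$p_{B\cup A}=q(A)\prod_{i\in A}c_i,\tag{6}$$
where $c_i\in\mathbb C\setminus\{0\}$ and $q$ is a nowhere vanishing complex function of degree at most two.

*Step 2: the diagonal part is constant up to scale.* For disjoint $I,J\subseteq W$,
$$\operatorname{rank}\mathbf M_{I,J}=\operatorname{rank}\mathbf L_{I\cup B,J\cup B}-|B|\le\operatorname{rank}\mathbf L_{I,J\cup B}\le10,$$
by the proof of Theorem 1. Choose a largest nonsingular off-diagonal block $\mathbf M_{I,J}$. For distinct $i,j\notin I\cup J$, maximality gives $\mathbf M_{ij}=\mathbf M_{i,J}\mathbf M_{I,J}^{-1}\mathbf M_{I,j}$.

After removing at most $20$ items, $\mathbf M$ is therefore $\operatorname{diag}(d_i)$ plus a symmetric matrix of rank at most $10$. Positive definiteness allows at most $10$ of the $d_i$ to be nonpositive for small $t>0$, and we remove those items too. Then $f(A)=\det\mathbf M_A/\prod_{i\in A}d_i$ has degree at most $10$. By (6), it is a nonzero multiple of
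$$q(A)\prod_{i\in A}\theta_i,\qquad\theta_i=c_i/d_i.$$

Suppose that there are $13$ disjoint pairs on each of which $\theta$ takes two values. Restrict $A$ to contain one item of each pair and $k'-13$ fixed further items. Let $\chi_a$ be the value of $\theta$ at the item chosen from pair $a$. The products $\chi_D=\prod_{a\in D}\chi_a$ form a basis of the functions on this cube.

The function $f$ involves only $\chi_D$ with $|D|\le10$. The function $q$ is a combination of the $\chi_D^{-1}$ with $|D|\le2$, so $q\prod_a\chi_a$ involves only $\chi_D$ with $|D|\ge11$. This is a contradiction.

Removing a maximal family of such pairs, at most $24$ items, makes all $\theta_i$ equal. We have now removed at most $62$ items, and
$$\mathbf M=d\,\Delta(\mathrm{Id}+\mathbf Y)\Delta,\qquad\det(\mathrm{Id}+\mathbf Y)_A=\gamma q(A).\tag{7}$$
Here $\Delta$ is a constant positive diagonal matrix, $d\in F_{\mathbb R}$, $\gamma\in F$, and $\operatorname{rank}\mathbf Y\le10$.

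*Step 3: the rank is at most two.* Write $\mathbf Y_{ij}=v_i^\top\Omega v_j$, with $v_i\in F_{\mathbb R}^{10}$ and $\Omega$ symmetric, and put $y_i=v_iv_i^\top$. Let $r$ be the rank function of the vectors $(1,y_i)$, so that $r\le56$.

Replace $W$ by a subset maximizing $|W|-10r(W)$. This removes at most $560$ items and ensures that
$$|W\setminus W'|\ge10\bigl(r(W)-r(W')\bigr)\qquad(W'\subseteq W).$$
By Edmonds' base packing theorem [14], this inequality is equivalent to the existence of ten disjoint bases $C_1,\dots,C_{10}$ in $W$.

Pass to the span of the remaining $v_i$, modulo the radical of $\Omega$ on that span. We may then assume that the $v_i$ span $F_{\mathbb R}^\rho$ and that $\Omega$ is invertible, where $\rho\le10$. Let $\mathcal U$ be the span of all differences $y_i-y_j$. The differences within any one $C_a$ already span $\mathcal U$. Equation (7) becomes
$$\kappa\det\Bigl(\Omega^{-1}+\sum_{i\in A}y_i\Bigr)=q(A),\qquad\kappa=\det\Omega/\gamma.\tag{8}$$

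Let $\mathcal D$ be the symmetric $\rho$-linear form with $\mathcal D(Z,\dots,Z)=\det Z$. Take $\rho$ disjoint pairs $\{i_a,j_a\}$, and form the alternating sum of (8) over the choices of one item from each pair, keeping the rest of $A$ fixed. The left side becomes
$$\rho!\,\kappa\,\mathcal D(y_{i_1}-y_{j_1},\dots,y_{i_\rho}-y_{j_\rho}).\tag{9}$$

If $\rho\ge3$, the right side becomes zero. Taking pair $a$ inside $C_a$ then shows that the determinant vanishes on $\mathcal U$. But if $v_1,\dots,v_\rho$ are independent, then $\det\sum_{i\le\rho}x_iy_i\ne0$ for any nonzero numbers $x_i$ with sum zero. Hence $\rho\le2$. If $\rho\le1$, we are in case (I).

*Step 4: rank two.* Now (9) is constant for any two disjoint pairs. Given $i,j$, choose two bases $C_a,C_b$ avoiding them. Choose differences $u_l$ within $C_a$ and $u'_m$ within $C_b$, each family forming a basis of $\mathcal U$ modulo the radical of $\mathcal D|_{\mathcal U}$.

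Put $z=y_i-y_j$. Then $\kappa\mathcal D(z,z)$ is a rational expression in the constants $\kappa\mathcal D(z,u_l)$, $\kappa\mathcal D(z,u'_m)$ and $\kappa\mathcal D(u_l,u'_m)$. Since $\det z=-\det(v_i,v_j)^2$, every $\kappa\det(v_i,v_j)^2$ is constant. In coordinates where two of the $v_i$ are the standard basis, $\kappa$ and all the $v_i$ are therefore constant.

The matrix $\Xi=\Omega^{-1}$ is not constant. Indeed, take $A^\pm\subseteq W$ of sizes $k'\pm1$. By (5), the ratio $\det\mathbf M_{A^-}\det\mathbf M_{A^+}/(\det\mathbf M_A)^2$ has absolute value $\epsilon^{-2}$ at our pole, and by (7) it does not involve $d$.

Differentiating (8) in $t$ and comparing different sets $A$ gives
$$\mathcal D(\dot\Xi,\ \Xi+k'y_i)=0\qquad(i\in W).\tag{10}$$
Thus $\dot\Xi\neq0$ is orthogonal to $\mathcal U$. The form $\mathcal D$ is nondegenerate on the three-dimensional space of symmetric matrices, so $\dim\mathcal U$ is $1$ or $2$.

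If $\dim\mathcal U=1$, the $y_i$ lie on a line whose direction has nonzero determinant. They are singular, so they take only two values. Absorbing signs into $\Delta$ gives case (II).

If $\dim\mathcal U=2$, then $\Xi=\Xi_0+\phi Z$, where $\Xi_0$ and $Z\ne0$ are constant and $\phi$ is not. Equation (10) forces $\det Z=0$. After a constant change of coordinates, $Z$ is a multiple of $\operatorname{diag}(0,1)$, and (10) reads $\Xi_{11}+k'v_{i1}^2=0$.

Rescale the first coordinate and absorb signs into $\Delta$, so that $v_{i1}=1$ and $\Xi_{11}=-k'$. By block inversion, $\Omega+\operatorname{diag}(1/k',0)$ has rank one. This is case (III).

*Step 5: return to $L$.* The number $d(t)$ is an eigenvalue of $\Delta^{-1}M(t)\Delta^{-1}$ of multiplicity at least $|W|-2$. It therefore has a positive limit as $t\downarrow0$, and $Y(t)$ converges. Conditions (I)–(III) are closed, so $M(0)=(L/B)_W$ is $k'$-exceptional.

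Finally, let $k>N/2$. Apply the result to $L^{-1}$ and $N-k$, obtaining $W$ and $B^*$. For $B=\mathcal Y\setminus(W\cup B^*)$, the kernel $(L/B)_W$ is the inverse of $(L^{-1}/B^*)_W$.

On $n$ items, inversion takes $j$-exceptional kernels to $(n-j)$-exceptional kernels. In cases (I) and (II), this holds because $(\mathrm{Id}+Y)^{-1}-\mathrm{Id}$ has the same range as $Y$. In case (III), it follows from $(\mathrm{Id}-\mathbf 1\mathbf 1^\top/j)^{-1}=\mathrm{Id}-\mathbf 1\mathbf 1^\top/(n-j)$. ∎

**Example 1 (Structured kernels).** In the range of Theorem 1, the Gaussian kernel on any $N$ distinct points of a line is rigid, because all its minors are nonzero. So is every kernel for which the graph of nonzero entries of $L$ or $L^{-1}$ has an induced matching with $11$ edges. This includes every irreducible tridiagonal kernel. For such a kernel, the score vanishes in the direction of the entry $L_{1N}$, so rigidity holds although the Fisher information has null directions besides the scale.

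**Example 2 (Finiteness cannot be replaced by uniqueness).** Let $L$ be $\mathrm{Id}$ plus one third of the adjacency matrix of an $N$-cycle. Changing the sign of one edge preserves every proper principal minor, but is not a sign similarity; compare [15]. Both kernels have off-diagonal rank at least $\lfloor N/3\rfloor$.

**Example 3 (Some items must be omitted).** Let $N\ge5$, let the numbers $|w_i|$ be distinct and nonzero, and put
$$L=\begin{pmatrix}1&w^\top\\ w&\mathrm{Id}+ww^\top\end{pmatrix}.$$
Use (1) with $\sigma=1$, and multiply the first row and column by $\sqrt c$. Every principal $k$-minor is multiplied by $c$, and so $L$ is flexible. On the other hand, $\operatorname{rank}(L-\Delta^2)\le2$ forces $\Delta_{ii}^2=1$ for $i>1$. The resulting $Y$ has rank two and lower block $ww^\top$ up to signs, so it satisfies none of (I)–(III).

## 4 Conclusion

In the range of Theorem 2, all continuous non-identifiability of positive definite $k$-DPP kernels comes from the scale and from three families, up to a bounded number of items. Every kernel of off-diagonal rank at least $11$ is locally identifiable up to scale, as a full DPP kernel is locally identifiable.

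The constants are not optimized. The optimal rank bound for flexible kernels lies between $2$ and $10$. We have not classified the behavior of the omitted items or the finite ambiguities. The cases $3\le k\le10$, their complements, and small ground sets also remain open.

## Appendix A. Proof of the normal form

Call a symmetric matrix an *$\epsilon$-matrix for $(S,O)$* if it is integral and all its test minors have absolute value $\epsilon<1$. The pivot $G$ is an example. Throughout, $s,s'\in S$ and $i,j\in O$.

Test sets of order zero give $|G_{ii}|=\epsilon$. Expanding a test minor of order one then gives, for $i\ne j$,
$$|G_{ij}|\,|G_{ss}G_{ij}-2G_{si}G_{sj}|\le\epsilon,\quad\text{with equality if }|G_{si}|,|G_{sj}|<1.\tag{11}$$

We first find seven elements of $O$ on which $|G_{ij}|$ has product form. We then spread the normal form from them to almost all items.

### A.1 Weighted cliques

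The first lemma uses positive definiteness of the original kernel.

**Lemma 2.** *For the pivot $G$ at a pole, every triple in $O$ contains a pair with $|G_{ij}|\ge\sqrt\epsilon$.*

*Proof.* Let $J$ be the triple and $U=S\cup J$, so that $|U|=k+2$. Define a constant matrix $\mathcal H$ with zero diagonal by $\mathcal H_{xy}=p_{U\setminus\{x,y\}}$. If $C=L_U^{-1}$ has diagonal vector $c$, Jacobi's identity gives
$$\mathcal H=\det L_U\,(cc^\top-C\circ C).$$
The entrywise square $C\circ C$ is positive definite by Schur's product theorem. Hence $\operatorname{rank}\mathcal H\ge k+1>6$.

Let $\delta$ be the largest absolute value of an entry of $G_J$. Block inversion gives
$$(\lambda\mathbf L)_U^{-1}=(-G_S\oplus0)+ZG_J^{-1}Z^\top,\qquad Z=\begin{pmatrix}-G_{S,J}\\ \mathrm{Id}\end{pmatrix}.$$
The rows $z_x$ of $Z$ are integral vectors of length three. Since $\operatorname{adj}G_J=O(\delta^2)$ and $\det G_J=O(\delta^3)$, Jacobi's identity now gives
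$$e\,\mathcal H_{xy}=(z_x\times z_y)^\top G_J(z_x\times z_y)+O(\delta^2).$$
The first term is a quadratic form in $z_x$, so it defines a matrix of rank at most six. If $\delta^2<\epsilon$, dividing by $e$ and taking residues would give $\operatorname{rank}\mathcal H\le6$. Thus $\delta\ge\sqrt\epsilon$, and this value is attained off the diagonal. ∎

A *weighted set* in an $\epsilon$-matrix is a set $J\subseteq O$ with weights $m_i>0$ in the value group such that
$$|G_{ij}|^2\le m_im_j\ \ (i\ne j),\qquad m_+\le1,\qquad\epsilon m_+^8<m_-^9.\tag{12}$$
Here $m_+$ and $m_-$ are the largest and smallest weights. In particular, $\epsilon<m_-$. A pair is an *edge* if $|G_{ij}|^2=m_im_j$. The set is a *weighted clique* if all its pairs are edges.

Given a weighted set, put
$$\Pi=(\epsilon/m_-^3)^{1/2},\qquad m_s=\max(|G_{ss}|,\Pi),\qquad m_T=\prod_{x\in T}m_x.$$
Call $s$ *heavy* if $|G_{ss}|>\Pi$, and *light* otherwise. Choose scalars with $|\mu_x|^2=m_x$, and let $\widetilde G_{xy}=G_{xy}/(\mu_x\mu_y)$ on $S\cup J$.

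The test minors of $\widetilde G$ have absolute values $\epsilon/m_T$. These are less than $1$ in orders zero and one. In order two they are at most $1$, strictly so if $T$ contains a heavy element. On an edge, (11) gives
$$|\widetilde G_{ss}\widetilde G_{ij}-2\widetilde G_{si}\widetilde G_{sj}|<1.\tag{13}$$
Consequently, the set $J(s)=\{i\in J:|\widetilde G_{si}|>1\}$ contains no edge.

**Lemma 3.** *Let $T=I\cup J'$ be a test set with $I\subseteq S$ and $J'\subseteq J$. Suppose that $J'$ contains a triangle of edges and avoids $J(s)$ for every $s\in I$. Then $\widetilde G_T$ is integral and $m_T\ge\epsilon$. In particular, $I$ does not consist of three light elements.*

*Proof.* Only the entries $\widetilde G_{ss'}$ need checking. Consider the test minor on $s,s'$ and the triangle. It is a quadratic polynomial in $\widetilde G_{ss'}$ with integral coefficients and a unit as leading coefficient. Its value is integral, so $\widetilde G_{ss'}$ is integral.

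Hence $\epsilon/m_T\le1$. Three light elements would give $m_T\le\Pi^3m_+^4<\epsilon$, by (12). ∎

**Lemma 4.** *Under the hypotheses of Proposition 2, $G$ has a weighted clique of size seven.*

*Proof.* Suppose not. We use the Ramsey bound $R(3,7)\le\binom82=28$ [16]. We also use the following consequence of Lemma 2. If at least three elements satisfy the first condition of (12), then $m_+\ge\sqrt\epsilon$. The last condition of (12) then follows from $m_->\epsilon^{1/18}m_+$.

Choose $s_0$ maximizing $\pi=|G_{s_0s_0}|>0$, and put $\beta_i=|G_{s_0i}|^2$. Apply (11) with $s=s_0$ within each of three classes.

- Among elements with $\beta_i=1$, either $|G_{ij}|=1$ or $|G_{ij}|\le\epsilon$. With all weights equal to $1$, every triple contains an edge by Lemma 2. This class therefore has at most $27$ elements.
- Among elements with $\beta_i\le\sqrt{\epsilon\pi}$, equality in (11) forces $|G_{ij}|=\sqrt{\epsilon/\pi}$. This class has at most six elements.
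- Among elements with $\sqrt{\epsilon\pi}<\beta_i<1$, equality in (11) forces $|G_{ij}|^2$ to be either the *high* value $\beta_i\beta_j/\pi^2$ or the smaller, *low* value $\epsilon^2/(\beta_i\beta_j)$.

By integrality, at most one element of the last class has $\beta_i<\epsilon$. Since
$$|O|\ge1001>27+6+1+18\cdot51,$$
some $52$ elements of that class have $\beta_i$ in a single interval $[\epsilon^{a/18},\epsilon^{(a-1)/18})$, with $1\le a\le18$.

No seven of these are pairwise low, since they would form a weighted clique with weights $\epsilon/\beta_i$. Those with $\beta_i>\pi$ are pairwise low by integrality. Removing them leaves a weighted set $J$ of at least $46$ elements, with weights $m_i=\beta_i/\pi$. Its edges are the high pairs, and it has no independent set of size seven.

If $s_0$ were light, every element of $S$ would be light. Choose three of them and remove their sets $J(s)$, each of size at most six. At least $28$ elements remain, and these contain a triangle. This contradicts Lemma 3.

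So $\pi>\Pi$, and every low pair in $J$ satisfies
$$|G_{ij}|\le\frac{\epsilon}{\pi m_-}<\frac{\epsilon}{\Pi m_-}=\sqrt{\epsilon m_-}\le\sqrt\epsilon.$$
By Lemma 2, every triple in $J$ contains an edge. The Ramsey bound now gives a weighted clique of size seven, a contradiction. ∎

### A.2 From a clique to the normal form

**Lemma 5.** *Let $G$ be any $\epsilon$-matrix for $(S,O)$ with $|S|\ge7$. Let $J$ be a weighted clique with $|J|\ge7$, and put $J_1=\{i\in J:m_i=1\}$. Then $|J\setminus J_1|\le3$, and $G$ has normal form on $S_1\cup J_1$ for some $S_1\subseteq S$ with $|S\setminus S_1|\le5$. If $J=J_1$, one can take $|S\setminus S_1|\le4$.*

*Proof.* Each $J(s)$ has at most one element, so Lemma 3 allows at most two light elements. In particular, heavy elements exist, $\Pi<1$, and all weights are at most $1$. For heavy $s$, equation (13) shows that all products $\widetilde G_{si}\widetilde G_{sj}$ are units. Hence every $\widetilde G_{si}$ is a unit.

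*Step 1: the entries.* Take a nonempty set $I$ of heavy elements and $J'\subseteq J$ with $|J'|\ge3$. Let $h<1$ be the largest value of $\epsilon/m_T$ over test sets $T\subseteq I\cup J'$ of order at most two.

Fix $s_1\in I$. Choose the $\mu_x$ so that $\widetilde G_{ss}=2$ for $s\in I$ and $\widetilde G_{s_1i}=1$ for $i\in J'$. The test minors of orders zero and one give
$$\widetilde G_{ii}=O(h),\qquad\widetilde G_{ij}=\widetilde G_{si}\widetilde G_{sj}+O(h).$$
Taking $s=s_1$ yields $\widetilde G_{ij}=1+O(h)$. After choosing the signs of the $\mu_s$, we also get $\widetilde G_{si}=1+O(h)$. A test minor of order two now equals
$$-2(\widetilde G_{ss'}-1)(\widetilde G_{ss'}-2)+O(h).$$
Thus $\widetilde G_{ss'}$ is $1+O(h)$ or $2+O(h)$.

In the second case, call $s,s'$ *linked*. This does not depend on the choices made, as one sees by taking $I$ and $J'$ as large as possible and using the scale-invariant ratio $G_{ss'}G_{si}/(G_{ss}G_{s'i})$. Let $C$ have entry $1$ on the diagonal and at linked pairs, and $0$ elsewhere. We have shown that
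$$\widetilde G_{I\cup J'}=\mathbf 1\mathbf 1^\top+\bigl(C_I\oplus(-\mathrm{Id})\bigr)+O(h).\tag{14}$$

*Step 2: larger test sets.* Suppose that $T=I\cup J'$ is a test set of order $r\ge3$. Eliminating the $J'$ block of the constant matrix in (14) leaves $C_I-\mathbf 1\mathbf 1^\top/r$. Let $c$ be its corank. Since all weights are at most $1$,
$$h\le\epsilon/m_T=|\det\widetilde G_T|\le h^c.$$
This and (14) have three consequences.

- **(a)** We have $c\le1$.
- **(b)** If $c=1$, then $\epsilon/m_T=h$. So at most two elements of $I$ and at most three elements of $J'$ have weight less than $1$.
- **(c)** If $c=0$, then $m_T=\epsilon$.

Call a heavy triple a *path* if exactly two of its pairs are linked. For $r=3$, the corank is $0$ for a path, $2$ for three linked pairs, and $1$ otherwise.

Among any five heavy elements, some triple is not a path. Otherwise the unlinked pairs would form a matching, and a matching on five vertices misses all pairs of some triple. Applying (b) to a triple that is not a path gives $|J\setminus J_1|\le3$.

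*Step 3: the omitted elements.* Let $S_0=\{s:m_s<1\}$, which contains the light elements. Suppose that $S_0$ contains a heavy triple $I$. By (a)–(c), $m_{I\cup J'}=\epsilon$ for every four-element $J'\subseteq J$. For any further $s$, apply Lemma 3 to $I\cup\{s\}$ and five elements of $J\setminus J(s)$. This gives $m_s=1$, so $|S_0|=3$.

Otherwise $|S_0|\le4$, with equality only if there are two light elements. If $J=J_1$, then $\Pi=\sqrt\epsilon$. Two light elements and a third element of $S_0$ would then contradict Lemma 3. So $|S_0|\le3$ when $J=J_1$.

The set $S\setminus S_0$ contains no path, by (c) with $J'\subseteq J_1$. It contains no three pairwise linked elements, by (a). Its linked pairs are therefore disjoint. Two such pairs would give corank at least two for $r=4$, so there is at most one.

Remove one element of that pair, if it exists, to obtain $S_1$. On $S_1\cup J_1$, formula (14) holds with $C=\mathrm{Id}$, $h=\epsilon$, and all $\mu_x$ units. This is the normal form. ∎

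*Proof of Proposition 2.* Lemmas 4 and 5 give the normal form on $S_1\cup J_1$, with $|S_1|\ge k-6$ and $|J_1|\ge4$. Choose distinct $a,b\in J_1$. By (5), the set $U=S\cup\{a,b\}$ is dominant. By Lemma 1 and (2), the pivot $G^U$ of $\lambda\mathbf L$ at $U$ is an $\epsilon$-matrix for $(\mathcal Y\setminus U,\,U)$.

For distinct $x,y\in S_1\cup\{a,b\}$, the set $U\setminus\{x,y\}$ is dominant by (5). Since $|G^U_{xx}|=|G^U_{yy}|=\epsilon$, this means that $|G^U_{xy}|=1$. Hence $S_1\cup\{a,b\}$ is a weighted clique for $G^U$, with all weights $1$ and at least $k-4\ge7$ elements.

Lemma 5 gives the normal form of $G^U$ on this clique together with a set $O_1\subseteq\mathcal Y\setminus U$ that omits at most four elements. Pivot back at $\{a,b\}$. The same argument shows that $O_1\cup\{a,b\}$ is a weighted clique for $G$ with all weights $1$.

A last application of Lemma 5 gives the normal form of $G$ on this clique together with all but at most four elements of $S$. ∎
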